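# Kiefer's theorem on the Bahadur remainder for empirical processes of U-statistic structure

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — Kiefer's exact almost sure laws for the uniform Bahadur remainder are extended to empirical distribution functions of U-statistic structure. The kernel is symmetric and has a continuous distribution, but is otherwise only measurable. For a kernel of rank $r$ we compute the upper limit of the remainder on the scale $n^{-3r/4}(\log n)^{1/2}(\log\log n)^{r/4}$. This limit may vanish. For kernels of full rank it does not, and the ratio law holds exactly as for independent observations. For all non-degenerate kernels the order of the remainder is found up to a factor $\log n$.

Key-words: U-quantiles, Bahadur–Kiefer process, cumulants, law of the iterated logarithm.

RÉSUMÉ. — Les lois presque sûres de Kiefer pour le reste uniforme de Bahadur sont étendues aux U-quantiles, pour tout noyau symétrique mesurable de loi continue.

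## 1. INTRODUCTION

Let $X_1,X_2,\dots$ be i.i.d. and let $g$ be a symmetric measurable real function of $m$ variables. We assume throughout that the distribution function $\mu$ of $g(X_1,\dots,X_m)$ is continuous. Let $\mu_n$ be the empirical distribution function of the values $g(X_{i_1},\dots,X_{i_m})$, $i_1<\dots<i_m\le n$. The uniform remainder in the Bahadur representation, measured on the probability scale, is
$$B_n=\sup_{0<p<1}\big|\mu(\mu_n^{-1}(p))+\mu_n(\mu^{-1}(p))-2p\big| .$$
For $m=1$ its size is known exactly. With $\|\cdot\|$ the sup-norm, almost surely
$$\limsup_{n\to\infty}\frac{n^{3/4}B_n}{(\log n)^{1/2}(\log\log n)^{1/4}}=2^{-1/4},\qquad B_n^2\sim\frac{\log n}{n}\,\|\mu_n-\mu\|. \tag{1.1}$$
The first law is due to Kiefer [9]. He proved the second in probability, and Deheuvels and Mason [4] proved it almost surely.

For general $m$, Dehling, Denker and Philipp [5] obtained an almost sure invariance principle for $\mu_n$ with no regularity assumption on $g$. For the Bahadur remainder they gave the bound $O(n^{-3/4}(\log n)^{3/4})$ at a fixed level $p$ where $\mu$ is smooth (see also [3]). Arcones [1] found the exact order at a fixed level under assumptions on a local variance. Wendler [15, 16] gave upper bounds for dependent data. We know of no exact uniform result for $m\ge2$.

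This note asks what becomes of (1.1) when the kernel is merely measurable. The answer involves the rank of the kernel and the variances of the increments of $\mu_n$. Ties among the values of $g$ produce a term of Kiefer's type, but such a term can also occur without ties. Two consequences show the range of behaviour.

- For the distances between $n$ uniform points on a circle, $B_n$ has the exact almost sure order $n^{-3/2}(\log n\log\log n)^{1/2}$.
- For the Walsh averages of a Cauchy sample the order is $n^{-5/6}$, up to a logarithm.

The reduction to increments follows [4, 9], and Theorem 5 is a version of Stute's oscillation theorem [12]. Bounding cumulants by connected families of index sets, and deducing tail estimates from such bounds, are standard ideas [8, 10]. The point of Lemma 7 is that the rank alone supplies the bound which is needed.

## 2. NOTATION AND STATEMENT OF RESULTS

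Replacing $g$ by $\mu\circ g$ leaves $B_n$ unchanged a.s. So we assume that $\mu$ is the uniform distribution on $[0,1]$, and we put $\mu_n^{-1}(p)=\inf\{t\ge0:\mu_n(t)\ge p\}$. Lebesgue measure is written $|\cdot|$.

The *rank* $r$ of $g$ is the least $k$ for which $g(X_1,\dots,X_m)$ is not independent of $(X_1,\dots,X_k)$. Thus $1\le r\le m$, and $r=1$ is the non-degenerate case. Put
$$N=\binom nr,\quad b=\binom mr,\quad \alpha_n=\sqrt N(\mu_n-\mu),\quad R_n(p)=\alpha_n(p)+\sqrt N(\mu_n^{-1}(p)-p),$$
so that $\|R_n\|=\sqrt N B_n$. For an interval $I\subset\mathbb R$, the symbols $\mu(I)$ and $\alpha_n(I)$ denote increments, and
$$F_I=P\big(g(X_1,\dots,X_m)\in I\mid X_1,\dots,X_r\big),\qquad V(I)=b^2\operatorname{Var}F_I .$$
We write $V(u,v)$ if $I$ has endpoints $u,v$, and $v_h(u)=V(u,u+h)/|h|$. The function $V^{1/2}$ is a pseudometric, and by Hoeffding's variance formula
$$V(u,v)\le b|u-v|. \tag{2.1}$$

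For a bounded measurable $w\ge0$ on $[0,1]$ and $0<h<1$ define
$$[w]_h=\sup_{y>0}\ y\,\frac{\log_+\big(|\{w\ge y\}|/h\big)}{\log(1/h)} .$$
This is a supremum in which each value is discounted by the dimension, at scale $h$, of the set where it is reached. The second law in (1.1) takes the following form.

THEOREM 1. — *Let $w_n(u)=\sqrt N\,V(u,u+\alpha_n(u)/\sqrt N)$. For every $\varepsilon>0$ there is $\eta>0$ such that, almost surely, for all large $n$,*
$$\left|\frac{\sqrt N\,\|R_n\|^2}{\log N}-[w_n]_{N^{-1/2}}\right|\le\varepsilon\|\alpha_n\|+n^{-\eta}.$$

COROLLARY 2. — *If $r=m$, then, with $N=\binom nm$,*
$$B_n^2\sim\frac{\log N}{N}\,\|\mu_n-\mu\|\qquad\text{a.s.}$$

*Remark.* — The $N$ dependent values thus obey the same ratio law as $N$ independent ones. This covers distances between uniform points on a sphere or a flat torus, and $x_1+\dots+x_m \bmod 1$ for uniform observations.

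We turn to the first law in (1.1). Let $f_u=F_{(0,u]}-u$ and
$$\sigma(u)=\frac b{\sqrt{r!}}\ \sup_{E\varphi(X_1)^2\le1}\big|E f_u\,\varphi(X_1)\cdots\varphi(X_r)\big| ,$$
with $\sigma=0$ outside $[0,1]$. Then $|\sigma(u)-\sigma(v)|\le V(u,v)^{1/2}$. For $r=1$ we have $\sigma(u)^2=V(0,u)$. Define
$$\rho(t)=[\sigma v_h]_h,\qquad h=e^{-t},\ t\ge1 .$$
A second discount accounts for scales that occur too rarely for the law of the iterated logarithm. For a measurable set $A$ and a bounded measurable $\psi\ge0$ on $[1,\infty)$ put
$$d(A)=\inf\Big\{a\ge0:\int_{A\cap[1,\infty)}t^{-a}dt<\infty\Big\},\qquad \langle\psi\rangle=\sup_{y>0}\,y\,d(\{\psi\ge y\})^{r/2}.$$
Note that $0\le d\le1$ and $\liminf\psi\le\langle\psi\rangle\le\limsup\psi$.

THEOREM 3. — *With $K=\langle\rho\rangle$,*
$$\limsup_{n\to\infty}\frac{N^{3/2}B_n^2}{\log N\,(2\log\log n)^{r/2}}=K\qquad\text{a.s.}$$

Let $\xi,\xi'$ be the values of $g$ at two $m$-tuples which share exactly $r$ observations, and let
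$$q(u)=b^2P(\xi'=\xi\mid\xi=u).$$

COROLLARY 4. — (i) *Always $\operatorname{ess\,sup}q\sigma\le K\le b\|\sigma\|$. If $P(\xi=\xi')>0$, then $K>0$.*

(ii) *Suppose that $q$ is continuous on $[0,1]$ and that $P(\xi\in I,\ \xi'\in I,\ \xi\ne\xi')=o(|I|)$ uniformly as $|I|\to0$. Then $K=\|q\sigma\|$. If in addition $q\not\equiv0$, then*
$$\sqrt N\,\|R_n\|^2/\log N=\|q\alpha_n\|+o(\|\alpha_n\|)\qquad\text{a.s.}$$

Example 8.4 shows that in general neither discount can be omitted.

These results rest on the following description of the increments. Put
$$M_n(J,h)=\sup_{u\in J}\frac{(\alpha_n(u+h)-\alpha_n(u))^2}{2|h|\log(1/|h|)} .$$

THEOREM 5. — *Let $\varepsilon,\delta>0$ and let $\eta>0$ be small enough. Almost surely, for all large $n$,*
$$\big|M_n(J,h)-[v_h1_J]_{|h|}\big|\le\varepsilon$$
*for all dyadic intervals $J\subset[0,1]$ with $|J|\ge n^{-\eta}$ and all $h$ with $n^{\delta-r}\le|h|\le n^{-\delta}$.*

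When $K=0$, Theorem 3 is only an upper bound. For non-degenerate kernels the next theorem still gives the order.

THEOREM 6. — *Let $r=1$ and $D_n^2=\max\{V(u,v):|u-v|\le\sigma(u)n^{-1/2}\}$. Then $cn^{-1/2}\le D_n\le Cn^{-1/4}$ for some positive constants $c,C$, and*
$$\|R_n\|=O(D_n\log n)\qquad\text{a.s.}$$
*Along every given infinite sequence of integers, $\limsup\|R_n\|/D_n>0$ a.s.*

For $m=2$ these results cover all kernels. Up to logarithms, $B_n$ is either of order $n^{-3/2}$ or of an order between $n^{-1}$ and $n^{-3/4}$. For $1<r<m$ and $K=0$ we do not determine the order.

## 3. A CUMULANT INEQUALITY

Below, $C$ and $c$ denote positive constants independent of $n$. Let $F_I^k$ be the conditional probability of $\{g\in I\}$ given $k$ of the arguments. It equals $\mu(I)$ a.s. for $k<r$. For a set $e$ of at most $m$ indices let
$$\pi_e(I)=\sum_{B\subset e}(-1)^{\#e-\#B}F_I^{\#B}(X_i,\,i\in B).$$
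Hoeffding's decomposition reads
$$\alpha_n(I)=\sqrt N\sum_{k=r}^m\binom mkU_{n,k}(I),\qquad U_{n,k}(I)=\binom nk^{-1}\sum_{e\subset\{1,\dots,n\},\ \#e=k}\pi_e(I). \tag{3.1}$$
Terms with different $e$ are orthogonal, and $\sum_{k\ge1}\binom mkE\pi_{\{1,\dots,k\}}(I)^2=\mu(I)(1-\mu(I))$. This gives (2.1). It also gives, for $|I|,|I'|\le h$,
$$\operatorname{Var}\alpha_n(I)\ge V(I),\qquad \operatorname{Cov}(\alpha_n(I),\alpha_n(I'))=b^2\operatorname{Cov}(F_I,F_{I'})+O(h/n). \tag{3.2}$$

LEMMA 7. — *Let $n\ge m$, $n^{-r}\le h\le1$ and $\Delta=\min(h^{-1/r},nh^{1/r})$. Let $j\ge2$, and let $|I_l|\le h$ and $n\le n_l\le2n$ for $l\le j$. Then the joint cumulant satisfies*
$$\big|\kappa\big(\alpha_{n_1}(I_1),\dots,\alpha_{n_j}(I_j)\big)\big|\le(Cj^{m+1})^j\,h^{j/2}\,\Delta^{1-j/2},$$
*where $C$ depends only on $m$.*

*Proof.* Expand by (3.1). A term is indexed by sets $e_1,\dots,e_j\subset\{1,\dots,2n\}$ with $r\le\#e_l\le m$. Let $S=\sum\#e_l$, and let $\nu$ be the size of the union. The coefficient of the term is at most $C^jn^{rj/2-S}$.

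The cumulant of the $\pi_{e_l}(I_l)$ vanishes if the family $(e_l)$ is disconnected, by independence. It also vanishes if some index lies in only one $e_l$, because $\pi_e$ integrates to zero in each variable. In the remaining case $\nu\le S/2$, and we can order the sets so that each one after the first meets an earlier one. Let $o_l$ be the number of elements of $e_l$ lying in earlier sets, and let $s=\#\{l:o_l<r\}$.

Condition $|\pi_{e_l}(I_l)|$ on the observations indexed by the earlier sets. The result is at most $2^m$. If $o_l<r$ it is at most $2^mh$, since each $F^{\#B}_{I_l}$ then has conditional mean $\mu(I_l)$. Write the cumulant as a sum over partitions of products of moments, and condition successively within each moment. The absolute values of the coefficients in this sum add up to at most $j^j$. So the cumulant is at most $(2^mj)^jh^s$ in absolute value.

At most $(2n)^\nu(mj+1)^{mj}$ families have a given $\nu$, and $\nu\le mj$. With $Q=S-\nu=\sum o_l$, it therefore suffices to show that
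$$n^{rj/2-Q}h^{s-j/2}\le\Delta^{1-j/2}.$$
The left side equals $(nh^{1/r})^{-A_1}(h^{1/r})^{A_2}$, where
$$A_1=Q-rj/2,\qquad A_2=Q-r(j-s).$$
We have $Q\ge S/2\ge rj/2$. By the choice of the order, we also have $Q\ge r(j-s)+s-1$. Hence $A_1\ge(j/2-s)_+$ and $A_2\ge s-1\ge0$. Thus $A_1+A_2\ge j/2-1$, as required. ∎

From now on $L=(\log n)^{m+3}$.

LEMMA 8. — *Outside an event of probability $O(n^{-2})$, all intervals $I$, including single points, satisfy*
$$|\alpha_n(I)|\le L\,(|I|+n^{-r})^{1/2}.$$

*Proof.* Let $|I|\ge n^{-r}$ and let $p$ be even. Expressing moments by cumulants, Lemma 7 gives $E\alpha_n(I)^p\le(Cp^{m+2})^p|I|^{p/2}$. With $p\sim\log n$, it follows that $P(|\alpha_n(I)|>L|I|^{1/2}/4)$ is smaller than any power of $1/n$.

Apply this to all intervals with endpoints in $n^{-r}\mathbb Z\cap[0,1]$. Any other subinterval of $[0,1]$ lies between two of these (the inner one possibly empty) whose lengths differ from its own by at most $2n^{-r}$. Since $\mu_n$ is monotone and $N\le n^r$, the lemma follows. ∎

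LEMMA 9. — *Fix $\delta,\Lambda,A>0$. In the setting of Lemma 7 let $n^{\delta-r}\le h\le n^{-\delta}$ and*
$$Y=\lambda_1\alpha_{n_1}(I_1)+\lambda_2\alpha_{n_2}(I_2),\qquad|\lambda_i|\le\Lambda(h^{-1}\log n)^{1/2}.$$
*Then, uniformly in these data, in $x$ and in $(\log n)^2\le T\le(\log n)^3$,*
$$E\big[e^Y;|Y|\le T\big]=e^{\operatorname{Var}Y/2}(1+O(n^{-c})), \tag{3.3}$$
$$P(Y\ge x)\le Ce^{\operatorname{Var}Y/2-x}+O(n^{-A}). \tag{3.4}$$

*Proof.* Let $p$ be the largest even integer not exceeding $T$, and let $\Gamma(z)=\sum_{j\le p}\kappa_j(Y)z^j/j!$. For $|z|\le3$ and $3\le j\le p$, Lemma 7 bounds the $j$-th term by $((\log n)^C\Delta^{-1/6})^j$. Since $\Delta\ge n^{\delta/r}$,
$$\Gamma(z)=z^2\operatorname{Var}Y/2+O(n^{-c}),\qquad|z|\le3 .$$
Also $\operatorname{Var}Y=O(\log n)$. By Cauchy's estimate, the Taylor coefficients $c_j$ of $e^\Gamma$ satisfy $|c_j|\le3^{-j}n^C$. For $j\le p$ they equal $EY^j/j!$. For all real $y$,
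$$\Big|e^y1\{|y|\le T\}-\sum_{j<p}y^j/j!\Big|\le e^Ty^p/p! .$$
So the left side of (3.3) is $e^{\Gamma(1)}+O((e/3)^pn^C)$, which proves (3.3). Finally $P(|Y|>T)\le c_p$, and Markov's inequality gives (3.4). ∎

## 4. PROOF OF THEOREM 5

The functional $[w]_h$ is positively homogeneous. Directly from its definition,
$$\big|[w]_h-[w']_h\big|\le\|w-w'\|,\qquad 0\le[w]_{h'}-[w]_h\le\|w\|\Big(1-\frac{\log h}{\log h'}\Big)\quad(h'\le h). \tag{4.1}$$
For a partition of $[0,1]$ into $k$ intervals $J$,
$$0\le[w]_h-\max_J[w1_J]_h\le\|w\|\,\frac{\log k}{\log(1/h)} . \tag{4.2}$$

We treat $h>0$; negative $h$ is handled in the same way. We may take $\varepsilon<1$, and it suffices to obtain a constant multiple of $\varepsilon$ as the bound. By (2.1), moving $u$ and $h$ by $O(hL^{-2})$ changes $v_h(u)$ by $o(1)$. On the event of Lemma 8 it changes $\alpha_n(u+h)-\alpha_n(u)$ by $o((h\log n)^{1/2})$. Both estimates are uniform.

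Fix $n$, $h$ and an interval $J$ with $|J|\ge h$, and put $y_0=[v_h1_J]_h$. We first show that
$$P\big(|M_n(J,h)-y_0|>4\varepsilon\big)\le Cn^{-c}, \tag{4.3}$$
with constants depending only on $\varepsilon,\delta,m$.

*Upper bound.* Cut $J$ into cells with lengths between $hL^{-2}$ and $2hL^{-2}$, and choose a point $u$ in each. Put the cell in class $0$ if $v_h(u)\le2\varepsilon$. Put it in class $y\in\{\varepsilon,2\varepsilon,\dots\}$ if $y+\varepsilon<v_h(u)\le y+2\varepsilon$.

For large $n$, a cell of class $y$ lies in $\{v_h\ge y\}$. So this class has at most $L^2h^{-\theta_y}$ cells, where $\theta_y=\min(1,y_0/y)$ and $\theta_0=1$. For the chosen point of such a cell, (3.2) and (3.4) give
$$P\big(\alpha_n((u,u+h])^2>2(y_0+3\varepsilon)h\log(1/h)\big)\le Ch^{(y_0+3\varepsilon)/(y+2\varepsilon)}+O(n^{-A}).$$
Since $\theta_y(y+2\varepsilon)\le y_0+2\varepsilon$, the exponent is at least $\theta_y+\varepsilon/(b+2\varepsilon)$. Summing over cells and classes proves the upper half of (4.3).

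*Lower bound.* We may assume $y_0>2\varepsilon$. Choose $y\le b$ and $\theta\le1$ such that
$$|\{u\in J:v_h(u)\ge y\}|=h^{1-\theta},\qquad y\theta\ge y_0-\varepsilon .$$
Then $y\ge\varepsilon$ and $\theta\ge\varepsilon/b$. The displayed set contains $k\ge h^{-\theta}/2$ points $u_i$ for which the intervals $I_i=(u_i,u_i+h]$ are disjoint. Let $Z_i$ be $\alpha_n(I_i)$ divided by its standard deviation, which is at least $(yh)^{1/2}$. Put
$$\gamma=\frac{\varepsilon}{5b},\qquad\lambda^2=2(1-3\gamma)\theta\log\frac1h,\qquad W_i=e^{\lambda Z_i-\lambda^2/2}\,1\{|Z_i-\lambda|\le\gamma\lambda\},$$
with $\lambda>0$.

Apply (3.3) to $\lambda Z_i$, with $T=2(\log n)^2$. On the event $\pm(Z_i-\lambda)>\gamma\lambda$ we have
$$e^{\lambda Z_i}\le e^{(1\pm\gamma)\lambda Z_i\mp\gamma(1\pm\gamma)\lambda^2}.$$
By (3.3) for $(1\pm\gamma)\lambda Z_i$, these two events contribute a fraction $O(e^{-\gamma^2\lambda^2/2})$ of the truncated mean. Hence $EW_i=1+O(n^{-c})$.

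The $F_{I_j}$ are non-negative and have sum at most 1. So $\sum_jEF_{I_i}F_{I_j}\le h$ for each $i$. Let $\tau=\delta\gamma\varepsilon/(2b)$. For each $i$, at most $n^\tau$ indices $j$ satisfy $EF_{I_i}F_{I_j}>hn^{-\tau}$. For these we use
$$W_j\le e^{(1/2+\gamma)\lambda^2}\le h^{-(1-\gamma)\theta}.$$
For the other $j$, (3.2) gives $EZ_iZ_j\le Cn^{-\tau}$. Then (3.3), applied to $\lambda(Z_i+Z_j)$, gives $EW_iW_j\le1+O(n^{-c})$. By Chebyshev's inequality,
$$P\Big(\sum_iW_i=0\Big)\le Cn^{-c}+Cn^\tau h^{\gamma\theta}\le Cn^{-c}+Cn^{-\tau}.$$
If some $W_i$ is positive, then $M_n(J,h)\ge y\theta(1-\gamma)^2(1-3\gamma)\ge y_0-2\varepsilon$. This proves (4.3).

*Passage to all $n$.* Let $n_k=\lfloor e^{\sqrt k}\rfloor$. At $n=n_k$ apply (4.3), with $\delta/2$ in place of $\delta$, to all admissible lags $\pm(1+L^{-2})^{-i}$ and all dyadic intervals of length at least $n^{-2\eta}$. There are $n^{2\eta+o(1)}$ such pairs. If $\eta<\min(c/2,\delta/4)$, the Borel–Cantelli lemma applies. By (4.1) and the remark on moving $h$, the conclusion at $n_k$ extends to all lags.

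Let $n_k\le n<n_{k+1}$. By (3.1), $\operatorname{Var}(\alpha_n(I)-\alpha_{n_k}(I))=o(|I|)$ uniformly. Use (3.4), with $\Lambda$ large, for intervals of admissible length with endpoints in $n^{-r}\mathbb Z$. Use Lemma 8 to pass to other endpoints. We obtain, almost surely and uniformly in intervals of admissible length,
$$\alpha_n(I)-\alpha_{n_k}(I)=o\big((|I|\log n)^{1/2}\big).$$
The theorem follows. ∎

## 5. PROOF OF THEOREM 1

Almost surely the bound of Lemma 8 holds for all large $n$. It implies that $\|\alpha_n\|\le2L$ and that the jumps of $\mu_n$ are at most $L/N$. It also implies that a subinterval of $[0,1]$ with no $\mu_n$-mass has length at most $2L^2/N$.

If $u=\mu_n^{-1}(p)$, then
$$R_n(p)=\alpha_n(p)-\alpha_n(u)+\sqrt N(\mu_n(u)-p), \tag{5.1}$$
and $\mu_n(u)-p$ lies between 0 and the jump at $u$. Conversely, every $u\in[0,1]$ is within $2L^2/N$ of $\mu_n^{-1}(\mu_n(u))$. Hence
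$$\|R_n\|=\sup_{0\le u\le1}\big|\alpha_n\big(u+\alpha_n(u)/\sqrt N\big)-\alpha_n(u)\big|+O(L^2N^{-1/2}). \tag{5.2}$$

Apply Theorem 5 with $\delta=1/4$ and some $\eta\le\min(\varepsilon,1/4)$. Partition $[0,1]$ into equal dyadic intervals $J$ of length in $[n^{-\eta},2n^{-\eta})$. Let $a_J$ be the value of $\alpha_n$ at the left endpoint of $J$, and let $h_J=a_J/\sqrt N$. On $J$ we have $|\alpha_n(u)-a_J|\le2Ln^{-\eta/2}$.

Call an error negligible if it is $O(L^Cn^{-\eta/4})$. Replace the lag $\alpha_n(u)/\sqrt N$ by $h_J$ on each $J$. By Lemma 8 and (5.2), this changes $\sqrt N\|R_n\|^2$ negligibly. By (2.1), it also changes $w_n$ negligibly, turning it into $|a_J|v_{h_J}$ on $J$. Intervals with $|a_J|\le n^{-\eta}$ contribute negligibly to both quantities.

For the remaining $J$, the lag $h_J$ is admissible in Theorem 5, and $2\log(1/|h_J|)=(1+O(\eta))\log N$ for large $n$. Take maxima over these $J$, an empty maximum being 0. Up to negligible errors,
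$$\frac{\sqrt N\|R_n\|^2}{\log N}=\max_J|a_J|\,M_n(J,h_J)(1+O(\eta))=\max_J|a_J|\,[v_{h_J}1_J]_{|h_J|}+O(\varepsilon\|\alpha_n\|).$$
By (4.1) and (4.2), the last maximum equals $[w_n]_{N^{-1/2}}+O(\eta\|\alpha_n\|)$, again up to a negligible error. The total error is eventually at most $C\varepsilon\|\alpha_n\|+n^{-\eta/5}$, where $C$ depends only on $m$. ∎

## 6. PROOF OF THEOREM 3 AND OF THE COROLLARIES

We use the compact law of the iterated logarithm for canonical U-processes over Vapnik–Červonenkis classes ([2]; see also [6, Section 5.4]). The sets $\{g\le u\}$ are nested, so it applies here. It states that, for each $k$, the functions
$$u\mapsto\Big(\frac n{2\log\log n}\Big)^{k/2}U_{n,k}((0,u])$$
almost surely form a relatively compact sequence in the sup-norm, with limit set
$$\Big\{u\mapsto E\,\pi_{\{1,\dots,k\}}((0,u])\,\varphi(X_1)\cdots\varphi(X_k):\ E\varphi(X_1)^2\le1\Big\}. \tag{6.1}$$
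The same holds for a single bounded symmetric kernel which is canonical, that is, which integrates to zero in each variable.

Put
$$c_n=(2\log\log n)^{r/2},\qquad a_n=\alpha_n/c_n,\qquad h_n=c_n/\sqrt N,\qquad t_n=\log(1/h_n).$$
By (6.1), the terms with $k>r$ in (3.1) tend to zero uniformly. So $(a_n)$ is a.s. relatively compact, and each limit $a$ satisfies $|a|\le\sigma$ and $|a(u)-a(v)|\le(b|u-v|)^{1/2}$.

LEMMA 10. — *Let $\psi\ge0$ be bounded and uniformly continuous on $[1,\infty)$, and fix $u$. Then*
$$\limsup_{n\to\infty}|a_n(u)|\,\psi\big(t_n-\log|a_n(u)|\big)=\sigma(u)\langle\psi\rangle\qquad\text{a.s.},$$
*where the product is 0 if $a_n(u)=0$.*

*Proof.* Let $A$ be a union of intervals of a common positive length, unbounded above. We first show that
$$\limsup_{n:\,t_n\in A}|a_n(u)|=\sigma(u)\,d(A)^{r/2}\qquad\text{a.s.} \tag{6.2}$$
This is a law of the iterated logarithm along a subsequence; compare [7].

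For $\theta>1$ let $B$ be the set of $k$ such that $t_n\in A$ for some $n\in[\theta^k,\theta^{k+1})$. We have $t_n=\frac r2\log(n/\log\log n)+\text{const}+o(1)$. Hence $\sum_{k\in B}k^{-a}$ and $\int_{A\cap[1,\infty)}t^{-a}dt$ converge or diverge together.

Let $\varphi$ be bounded, with mean 0 and variance 1, and let $S_n(\varphi)=(2n\log\log n)^{-1/2}\sum_{i\le n}\varphi(X_i)$. By Kolmogorov's upper exponential bound, $S_n(\varphi)$ exceeds $\sqrt a$ somewhere in the $k$-th block with probability at most $k^{-a/\theta+o(1)}$. This is summable over $B$ if $a>\theta\, d(A)$.

Now let $0<a<d(A)$ and let $\theta$ be large. Keep those $k\in B$ of one parity, chosen so that the exponent of convergence is unchanged. Pick an $n$ with $t_n\in A$ in each of these blocks. The increments of $\sum\varphi(X_i)$ between consecutive chosen times are independent. By Kolmogorov's lower bound, they exceed $(2a(1-1/\theta)n\log\log n)^{1/2}$ with probability at least $k^{-a-o(1)}$, and hence infinitely often. By the ordinary law of the iterated logarithm, the earlier summands contribute at most $\theta^{-1/2}+o(1)$ to $|S_n(\varphi)|$. Together, the two arguments give
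$$\limsup_{n:\,t_n\in A}S_n(\varphi)=d(A)^{1/2}\qquad\text{a.s.} \tag{6.3}$$

Given $\varepsilon>0$, choose bounded, centred, orthonormal functions $\varphi_1,\dots,\varphi_D$, with span $H$, such that the projection $f$ of $f_u$ onto $H^{\otimes r}$ is within $\varepsilon$ of $f_u$ in $L^2$. By (6.1) for the kernel $f_u-f$, replacing $f_u$ by $f$ changes both sides of (6.2) by at most $b\varepsilon$.

Let $\zeta_n=\sum_lS_n(\varphi_l)\varphi_l$, which is an a.s. bounded sequence. The U-statistic of $f$, normalized as in (6.1), equals $(f,\zeta_n^{\otimes r})_{L^2}+o(1)$. Indeed, in the inclusion–exclusion formula for distinct indices, a block of $k\ge2$ equal indices gives a factor $O(n(n\log\log n)^{-k/2})=o(1)$.

Apply (6.3) to a countable dense set of unit vectors of $H$. It shows that, along $\{n:t_n\in A\}$, the limit set of $\zeta_n$ lies in the ball of radius $d(A)^{1/2}$ and contains its boundary sphere. By homogeneity, (6.2) follows.

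To prove the lemma, choose $\gamma$ so that $\psi$ varies by at most $\varepsilon$ over a distance $\gamma$. Let $A_y$ be the open $\gamma$-neighbourhood of $\{\psi\ge y\}$, and let $z_y=\sigma(u)d(A_y)^{r/2}$. Note that $\psi\ge y-\varepsilon$ on $A_y$ and that $d$ is invariant under translations.

If $z_y>0$, apply (6.2) to $A_y+\log z_y$. This shows that the upper limit in the lemma is at least $z_y(y-\varepsilon)$, which gives the lower bound.

Conversely, suppose that along a subsequence $|a_n(u)|\to z>0$ and $\psi(t_n-\log|a_n(u)|)\ge y$, with $y$ rational. Then eventually $t_n\in A_y+x$ along this subsequence, for a rational $x$ close to $\log z$. By (6.2) for these countably many sets, $z\le z_y$. Hence $zy\le\sigma(u)(\langle\psi\rangle+\varepsilon)$. ∎

*Proof of Theorem 3.* By Theorem 1, the required upper limit is that of $[w_n/c_n]_{N^{-1/2}}$, where
$$w_n(u)/c_n=V\big(u,u+a_n(u)h_n\big)/h_n .$$
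Partition $[0,1]$ into a fixed number $k$ of equal intervals $J$, and choose $u_J\in J$. Replace $a_n(u)$ by $a_n(u_J)$ on $J$. By (2.1), (4.1) and the compactness above, the upper limit changes by $O(k^{-1/4})$.

Let $\rho_J(t)=[v_h1_J]_h$ with $h=e^{-t}$. This function is uniformly continuous, by (2.1) and (4.1). Since $v_{-h}(u)=v_h(u-h)$, the level sets of $v_h$ and $v_{-h}$ in $J$ differ in measure by at most $h$. So $[v_{-h}1_J]_h=\rho_J(t)+o(1)$. By (4.1), uniformly for bounded $a$,
$$\big[h_n^{-1}V(\cdot,\cdot+ah_n)1_J\big]_{N^{-1/2}}=|a|\,\rho_J(t_n-\log|a|)+o(1).$$
Small $|a|$ causes no difficulty here, because both main terms are at most $b|a|$.

By (4.2) and Lemma 10, the upper limit is therefore within $O(k^{-1/4})$ of
$$\max_J\sigma(u_J)\langle\rho_J\rangle=\big\langle\max_J\sigma(u_J)\rho_J\big\rangle .$$
The equality holds because $d(A\cup A')=\max(d(A),d(A'))$. By (4.1) and (4.2), the function in the last bracket differs from $\rho$ by $O(k^{-1/2})+o(1)$ as $t\to\infty$. Since $|\langle\psi\rangle-\langle\psi'\rangle|\le\limsup|\psi-\psi'|$, letting $k\to\infty$ completes the proof. ∎

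*Proof of Corollaries 2 and 4.* We have $EF_I^2=P(\xi\in I,\xi'\in I)$. So for $I\subset[0,1]$,
$$V(I)=\int_Iq+b^2P(\xi\in I,\ \xi'\in I,\ \xi\ne\xi')-b^2|I|^2. \tag{6.4}$$
Hence $\liminf_{h\downarrow0}v_h\ge q$ a.e. For $y<\operatorname{ess\,sup}q\sigma$, Fatou's lemma shows that $|\{\sigma v_h\ge y\}|$ stays bounded away from 0. Thus $K\ge\liminf\rho\ge y$. The upper bound on $K$ follows from (2.1).

If $\sigma(u)=0$, then $f_u=0$ by polarization. Almost every zero $u$ of $\sigma$ is a limit of zeros $u+h$ with $h\downarrow0$, and $v_h(u)=0$ for these $h$. So $q=0$ a.e. on $\{\sigma=0\}$. As $\int q=b^2P(\xi=\xi')$, this proves (i).

Under the assumptions of (ii), (6.4) and $\sigma(1)=0$ give $\sigma v_h\to\sigma q$ uniformly. Hence $K=\|q\sigma\|$. Formula (6.4) also gives $w_n=(q+o(1))|\alpha_n|$ uniformly. By Lemma 8, there is an interval of length $n^{-\eta}$ on which
$$q|\alpha_n|\ge\|q\alpha_n\|-o(\|\alpha_n\|)-O(Ln^{-\eta/2}).$$
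Therefore, for small $\eta$ and large $n$,
$$[w_n]_{N^{-1/2}}=\|q\alpha_n\|+O(\eta\|\alpha_n\|)+O(Ln^{-\eta/2}).$$
If $q\not\equiv0$, apply Theorem 5 with $J=[0,1]$ and $h=n^{-\delta}$. For every small $\delta>0$ it gives $\|\alpha_n\|\ge n^{-\delta}$ eventually. So the additive errors here and in Theorem 1 are $o(\|\alpha_n\|)$, and (ii) follows.

If $r=m$, then $\xi'=\xi$ and $q\equiv1$. This gives Corollary 2. ∎

## 7. PROOF OF THEOREM 6

The upper bound on $D_n$ follows from (2.1). The function $\sigma$ is continuous, vanishes at 0 and is not identically zero. So there is an interval $[u,v]$ on which $\sigma\ge c$ and for which $\sigma(u)\ne\sigma(v)$. By the triangle inequality, $|\sigma(u)-\sigma(v)|\le(1+\sqrt n/c)D_n$. This gives the lower bound on $D_n$.

Next, for integers $k\ge1$,
$$|u-v|\le k\sigma(u)n^{-1/2}\quad\Longrightarrow\quad V(u,v)^{1/2}\le CkD_n. \tag{7.1}$$
If $\sigma(u)\ge4kD_n$, go from $u$ to $v$ in $2k$ equal steps. By induction $\sigma\ge\sigma(u)/2$ at every intermediate point, so each step costs at most $D_n$. If $\sigma(u)<4kD_n$, then (2.1) gives $V(u,v)\le4mk^2D_nn^{-1/2}\le Ck^2D_n^2$.

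*Upper bound.* By (6.1), or by [5, Theorem 4], the terms with $k\ge2$ in (3.1) are uniformly $O(n^{-1/2}\log n)$ a.s. Apply Bernstein's inequality to the linear term on the grid $n^{-1}\mathbb Z$, and use monotonicity. Almost surely, uniformly in $I$,
$$|\alpha_n(I)|=O\big((V(I)\log n)^{1/2}+n^{-1/2}\log n\big). \tag{7.2}$$
In particular the jumps of $\mu_n$ are $O(n^{-1}\log n)$. For $u=\mu_n^{-1}(p)$ it follows that
$$|p-u|=O\big(\sigma(u)(n^{-1}\log n)^{1/2}+n^{-1}\log n\big).$$
By (7.1) and (2.1), $V(u,p)=O(D_n^2\log n)$. Now (5.1) and (7.2) give $\|R_n\|=O(D_n\log n)$.

*Lower bound.* By the Hewitt–Savage law, it suffices to find a further subsequence along which $P(\|R_n\|\ge cD_n)\ge c$.

Suppose first that $\sqrt nD_n$ is bounded along a subsequence. Fix $p$ with $\sigma(p)>0$. Vervaat's identity [14], which is an integration by parts, and Lemma 8 give
$$\sqrt n\int_0^pR_n(t)\,dt=n\int_{\mu_n^{-1}(p)}^p(\mu_n(t)-p)\,dt=\tfrac12\alpha_n(p)^2+o(1)\qquad\text{a.s.}$$
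The central limit theorem settles this case.

Suppose now that $\sqrt nD_n\to\infty$. The terms with $k\ge2$ in (3.1) are then uniformly $o_P(D_n)$, because $\sup_u|U_{n,k}((0,u])|=O_P(n^{-k/2})$ by [11].

Let $u,v$ attain the maximum defining $D_n$. We take $v>u$; if $v<u$, use $[-2,-1]$ in place of $[1,2]$ below. By (2.1), $D_n/\sigma(u)\le m/(\sqrt nD_n)\to0$. Put
$$\tau=\frac{\sigma(u)}{\sqrt n},\qquad Z=\frac{\alpha_n(u)}{\sigma(u)},\qquad W(a)=\frac{\alpha_n(u+a\tau)-\alpha_n(u)}{D_n},\quad 1\le a\le2 .$$
By (7.1), $\sigma(u+a\tau)>0$ for large $n$, so these points lie in $(0,1)$.

The set function $m^2EF_I^2=V(I)+O(|I|^2)$ is increasing and superadditive, and $\tau^2=o(D_n^2)$. With (7.1), this shows that $V(u,u+a\tau)/D_n^2\in[1/2,C]$ for large $n$. Cut $[1,2]$ into $k$ equal parts. By superadditivity, one part $[a_0,a_0+1/k]$ corresponds to an interval $I$ with $EF_I^2\le CD_n^2/k$.

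For a linearly ordered class of functions $0\le f\le F$, the maximal inequality [13, Theorem 2.14.1] gives
$$E\sup_f\Big|n^{-1/2}\sum_{i\le n}(f(X_i)-Ef(X_i))\Big|^4\le C\,E\Big(n^{-1}\sum_{i\le n}F(X_i)^2\Big)^2 .$$
Take $F=F_I\le1$. The right side is at most $CD_n^4(k^{-2}+o(1))$. Hence $|W(a)-W(a_0)|\le1/4$ on the whole chosen part, except with probability $Ck^{-2}+o(1)$.

By Lindeberg's theorem, along a subsequence $(Z,W(a_0))$ converges in law to $(G,\beta G+\beta'G')$. Here $G,G'$ are independent standard normal variables and $\beta^2+\beta'^2\ge1/2$. Given $G=z$ with $|z|\ge1$, the second coordinate exceeds $1/2$ in absolute value with probability at least $P(G'>1)$. So, with probability at least $c/k$, we have $|W(a_0)|>1/2$ and $-Z$ lies in the middle third of the chosen part.

The constants do not depend on $k$, so we may fix $k$ large. Then, with probability bounded away from 0, the point $-Z$ lies in the middle third, and either $W\ge1/4$ or $W\le-1/4$ on the whole part. Now
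$$\sqrt n\big(\mu_n(u+a\tau)-u\big)=\sigma(u)(a+Z)+D_nW(a).$$
If $W\ge1/4$, take $a=-Z-D_n/(8\sigma(u))$. The right side is positive, so $\mu_n^{-1}(u)\le u+a\tau$ and $R_n(u)\le-D_n/8$. If $W\le-1/4$, the choice $a=-Z+D_n/(8\sigma(u))$ gives $R_n(u)\ge D_n/8$ in the same way. ∎

## 8. EXAMPLES

**8.1. Distances on a circle.** Let the $X_i$ be uniform on $\mathbb R/\mathbb Z$, and let $g$ be the distance. Then $r=m=2$. The non-zero eigenvalues of $f_u$ are among the numbers $\sin(\pi ku)/(\pi k)$, $k\ge1$, and all these numbers are eigenvalues. So $K=\|\sigma\|=1/(\pi\sqrt2)$, and
$$\limsup_{n\to\infty}\frac{n^{3/2}B_n}{(\log n\,\log\log n)^{1/2}}=\sqrt{8/\pi}\qquad\text{a.s.}$$

**8.2. Maxima.** Let $g$ be the maximum of $m\ge2$ uniform variables, so that $r=1$. At $u=a^m$ we have $q=ma^{m-1}$ and $\sigma^2=m^2a^{2m-1}(1-a)$. For $I=(a^m,a'^m]$, the probability in Corollary 4(ii) is $O((a'-a)^2a'^{2m-3})=O(|I|^{1+1/m})$. Hence
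$$K=\frac{m^2}{\sqrt{4m-2}}\Big(1-\frac1{4m-2}\Big)^{2m-3/2}.$$

**8.3. Walsh averages.** Let $g(x,y)=x+y$, and let $X_1$ have a density $f(x)\asymp(1+|x|)^{-1-\gamma}$ with $\gamma>0$. Consider a point $t$ on the original scale, and put $T=1+|t|$. There $f*f\asymp f*f^2\asymp T^{-1-\gamma}$. Also $\sigma^2\asymp T^{-\gamma}$. The upper bound is $\sigma^2\le2\mu(t)(1-\mu(t))$. For the lower bound, with $t\ge0$, compare the events $X_1\ge t+1$ and $X_1\le0$; negative $t$ is similar.

Let $T_0=n^{1/(2+\gamma)}$, and let $I$ be an interval adjacent to $t$ with $\mu$-measure $\sigma n^{-1/2}$. If $T\le T_0$, it has length $\ell\asymp(T/T_0)^{1+\gamma/2}$, and $EF_I^2\asymp\ell^2(f*f^2)(t)\asymp T/n$. If $T\ge T_0$, then (2.1) gives $V\le CT_0/n$ for every interval of at most this measure. Centring changes these quantities by $O(1/n)$. So $D_n^2\asymp T_0/n$.

By Theorem 6, $B_n$ has order $n^{-1+1/(4+2\gamma)}$, up to a factor $\log n$. For the Cauchy law this is $n^{-5/6}$.

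**8.4. Kiefer's rate without ties.** Fix $\theta,\kappa\in(0,1)$, and let $\ell_k=\exp(-k^{1/\kappa})$. For each large $k$, place $\lfloor\ell_k^{-\theta}\rfloor$ equally spaced cells of length $\ell_k$ in $(\frac12+\frac1{k+1},\frac12+\frac1k)$. These cells, together with the rest of $[0,1]$ as one further class, form a partition. Let $G_x$ be the distribution function of the uniform law on the class containing $x$.

An observation consists of a fair coin and an independent uniform number. If the coins of two observations agree, and their numbers are $x,y$, put $g=\frac12+\frac12(x+y\bmod1)$. Otherwise let $x$ belong to the observation showing heads, and put
$$g=\tfrac12\,G_x^{-1}\big(G_x(x)+y\bmod1\big).$$
Then $g$ is uniformly distributed, $r=1$ and $\sigma(1/4)>0$. The conditional laws of $g$ given $X_1$ have densities, so $q=0$. With $I'=(2u,2u+2h]$, a direct computation gives
$$v_h(u)=\frac1{|I'|}\sum_{\text{cells }\mathcal C}\frac{|\mathcal C\cap I'|^2}{|\mathcal C|}+O(h).$$

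Cells longer than $2h/\varepsilon$ contribute at most $\varepsilon$. Cells shorter than $2h\varepsilon$ contribute at most $C\varepsilon+o(1)$, because $\ell_{k+1}/\ell_k\to0$ and their densities $O(k^2\ell_k^{1-\theta})$ are summable. A cell of intermediate length meets $I'$ only for $u$ in a set of measure $O_\varepsilon(h^{1-\theta})$, which approaches $1/4$. Always $v_h\le1+o(1)$. When $2h=\ell_k$, we have $v_h\ge1-\varepsilon$ on a set of measure at least $c_\varepsilon h^{1-\theta}$.

It follows that $\limsup\rho=\theta\sigma(1/4)$, and that this value is approached at $t=k^{1/\kappa}+\log2$. Moreover, for each $y>0$ the set $\{\rho\ge y\}$ stays within a bounded distance of these points. Since $\rho$ is uniformly continuous,
$$K=\theta\,\sqrt\kappa\ \sigma(1/4)>0 .$$
The factor $\theta$ comes from the first discount and the factor $\sqrt\kappa$ from the second.
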